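\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}(\mathbb{T})}
\newcommand{\FF}{\mathbb{F}(\mathbb{T})}
\newcommand{\I}{\mathtt{I}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\gNec}{\mathtt{gNec}}
\newcommand{\sNec}{\mathtt{sNec}}
\newcommand{\gSuf}{\mathtt{gSuf}}
\newcommand{\sSuf}{\mathtt{sSuf}}
\newcommand{\cSuf}{\mathtt{cSuf}}
\newcommand{\Suc}{\mathsf{Suc}}
\newcommand{\NT}{\mathsf{NT}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\Fea}{\mathsf{Fea}}
\newcommand{\Cor}{\mathsf{Cor}}
\newcommand{\ScV}{\mathsf{ScV}}
\newcommand{\Nov}{\mathsf{Nov}}
\newcommand{\StV}{\mathsf{StV}}
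\newcommand{\WV}{\mathsf{WV}}
\newcommand{\Out}{\mathsf{Out}}

\title{A Short Proof of the Axiomatic Classification\\ of Counterfactual Explainers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual explanation tells a user what would have made a classifier decide otherwise. Amgoud and Cooper recently classified the functions that produce such explanations by means of nine axioms. They exhibited seven incompatible sets of axioms, showed that there is no further obstruction, and characterized five families of explainers. Their proof refutes the seven sets one at a time, and obtains the converse through a table of properties of the families.

This paper gives a shorter, self-contained proof of the whole classification. One auxiliary condition, that an explanation is not contained in the instance being explained, places the three validity axioms on a single chain of implications. The seven impossibilities then reduce to two, and one query settles both. The same chain verifies the witnesses of compatibility, and the five representation theorems receive a common proof.
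\end{abstract}

\section{Introduction}

A person who receives an unfavourable automated decision usually wants to know what would have changed it. \emph{Counterfactual} explanations answer this question, and many methods for computing them are available (see \cite{Guidotti24} for a survey). The answer can take several forms. It may name values to give up or values to adopt, and it may concern one instance or an entire class.

Amgoud and Cooper \cite{AC26} organize these possibilities using nine axioms. Their main result is a classification in two parts. The first determines which sets of axioms can hold together \cite[Theorems 1 and 2]{AC26}. The second describes all the explainers that satisfy each of five distinguished sets \cite[Theorems 3 and 5--8]{AC26}, with a variant in terms of rankings \cite[Theorem 9]{AC26}.

In the original proof, the seven impossibilities look unrelated, and each has its own argument. This paper shows that they have just \textbf{two causes}, and uses this fact to reprove both parts under the original hypotheses. No result of \cite{AC26} is assumed. There are three contributions.

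\begin{enumerate}
\item A \emph{chain of implications} links the three validity axioms. With a simple observation about the axiom Equivalence, it reduces the seven impossibilities to two, which are witnessed by \emph{one query}.
\item The compatible sets are obtained without the representation theorems or the table of properties used in \cite{AC26}. We keep the case distinction of that paper, but verify the witnesses directly from the chain.
\item The five representation theorems are proved together, and an explicit ranking is given for the variant. These results were already close to the definitions, so the gain here is smaller.
\end{enumerate}

Section~\ref{back} fixes the notation and Section~\ref{axioms} treats compatibility. Sections~\ref{nec} and~\ref{suf} state the representation theorems, and Section~\ref{related} compares the argument with earlier work. Complete proofs are in the appendix.

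\section{Background}\label{back}

We work in the setting of \cite{AC26}. A \emph{theory} $\TT$ consists of finitely many features, each with a finite domain of at least two values, and a finite set of at least two classes. A \emph{literal} is a pair $(f,v)$ with $v$ in the domain of the feature $f$. A set of literals is a \emph{partial assignment} if it gives each feature at most one value, and an \emph{instance} if it gives each feature exactly one. These form the sets $\EE$ and $\FF$ respectively. The letter $E$ always denotes a partial assignment, and $x,y$ denote instances.

The instance $x_{\downarrow E}$ agrees with $E$ on the features occurring in $E$ and with $x$ on the others. We put $x\circleddash E=\{y\mid x\setminus y=E\}$.

A \emph{classifier} $\kappa$ maps $\FF$ \textbf{onto} the set of classes. A \emph{query} is a triple $\bQ=\langle\TT,\kappa,x\rangle$. Whenever a query is under discussion, we write
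\[
K=\{y\in\FF\mid \kappa(y)=\kappa(x)\}.
\]
Thus $x\in K$. By surjectivity some instance lies outside $K$; in particular there is at least one feature, so $x\neq\emptyset$. The \emph{core} of the class $\kappa(x)$ is the set of literals common to all members of $K$.

The following query is the only counterexample that we need.

\begin{example}\label{ex}
Take two features $a$ and $b$ with domains $\{0,1\}$ and $\{0,1,2\}$, and write $ij$ for the instance $\{(a,i),(b,j)\}$. Let $\bQ^*$ be the query with $x=00$ and the two-class classifier below.
\[
\begin{array}{c|ccc}
\kappa & b=0 & b=1 & b=2\\\hline
a=0 & 0 & 0 & 1\\
a=1 & 0 & 0 & 0
\end{array}
\]
Here $K$ contains every instance except $02$.
\end{example}

A \emph{preorder} $\succeq$ on a set $X$ is a reflexive and transitive relation. Its strict part is written $\succ$, and $\max(X,\succeq)$ is the set of elements that have no element strictly above them.

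\section{Axiomatic Framework}\label{axioms}

\begin{definition}
An \emph{explainer} $\bL$ assigns a set $\bL(\bQ)\subseteq\EE$ to each query $\bQ=\langle\TT,\kappa,x\rangle$. The notation $\bL\sqsubseteq\bL'$ means that $\bL(\bQ)\subseteq\bL'(\bQ)$ for all $\bQ$.
\end{definition}

Table~\ref{tab:axioms} expresses the nine axioms of \cite{AC26} in terms of $K$. For instance, the entry for Coreness says that $E$ is a subset of the core, and the entry for Sceptical Validity says that no member of $x\circleddash E$ has class $\kappa(x)$. We call the last seven axioms \emph{pointwise}, since they test each explanation separately. A set of axioms is \emph{compatible} if some explainer satisfies all its members.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline\hline
\multicolumn{3}{l}{For every query $\bQ=\langle\TT,\kappa,x\rangle$:}\\
\quad\emph{Success} & $\Suc$ & $\bL(\bQ)\neq\emptyset$\\
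\quad\emph{Equivalence} & $\Eq$ & $\bL(\bQ)=\bL(\langle\TT,\kappa,y\rangle)$ for all $y\in K$\\
\hline
\multicolumn{3}{l}{For every query $\bQ=\langle\TT,\kappa,x\rangle$ and every $E\in\bL(\bQ)$:}\\
\quad\emph{Non-Triviality} & $\NT$ & $E\neq\emptyset$\\
\quad\emph{Feasibility} & $\Fea$ & $E\subseteq x$\\
\quad\emph{Coreness} & $\Cor$ & $E\subseteq y$ for all $y\in K$\\
\quad\emph{Sceptical Validity} & $\ScV$ & $E\neq x\setminus y$ for all $y\in K$\\
\quad\emph{Novelty} & $\Nov$ & $E\cap x=\emptyset$\\
\quad\emph{Strong Validity} & $\StV$ & $E\not\subseteq y$ for all $y\in K$\\
\quad\emph{Weak Validity} & $\WV$ & $x_{\downarrow E}\notin K$\\
\hline\hline
\end{tabular}
\caption{The nine axioms and their abbreviations.}\label{tab:axioms}
\end{table}

The proof turns on one more pointwise condition, which is a tool and is not counted among the axioms:
\[
\Out:\qquad E\not\subseteq x\quad\text{for every query $\bQ$ and every $E\in\bL(\bQ)$.}
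\]
It plays two roles. First, it lies between Weak and Sceptical Validity. Second, Strong Validity is $\Out$ imposed throughout a class, just as Coreness is Feasibility imposed throughout a class.

\begin{proposition}\label{links}
For every explainer:
\begin{itemize}
\item[(a)] $\StV\Rightarrow\WV\Rightarrow\Out\Rightarrow\ScV\Rightarrow\NT$;
\item[(b)] $\Nov\wedge\NT\Rightarrow\Out$;
\item[(c)] $\Cor\Rightarrow\Fea$, \ and \ $\Cor\wedge\NT\Rightarrow\ScV$;
\item[(d)] $\Eq\wedge\Fea\Rightarrow\Cor$, \ and \ $\Eq\wedge\Out\Rightarrow\StV$.
\end{itemize}
\end{proposition}

By these implications, each of the seven sets below entails $\I_2$ or $\I_3$. Both of those fail at $\bQ^*$.

\begin{theorem}[{\cite[Theorem 1]{AC26}}]\label{imp}
None of the following sets is compatible.
\begin{align*}
\I_1&=\{\Suc,\NT,\Cor\} & \I_5&=\{\Suc,\Fea,\WV\}\\
\I_2&=\{\Suc,\Fea,\ScV\} & \I_6&=\{\Suc,\NT,\Eq,\Fea\}\\
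\I_3&=\{\Suc,\Nov,\StV\} & \I_7&=\{\Suc,\NT,\Eq,\Nov\}\\
\I_4&=\{\Suc,\NT,\Fea,\Nov\}
\end{align*}
\end{theorem}

The converse in \cite{AC26} refers to the six implications of Proposition~1 of that paper:
\begin{equation}\tag{R}\label{rules}
\begin{array}{lll}
\Cor\Rightarrow\Fea,\quad & \Cor\wedge\NT\Rightarrow\ScV,\quad & \Nov\wedge\NT\Rightarrow\ScV,\\
\StV\Rightarrow\WV, & \WV\Rightarrow\NT, & \ScV\Rightarrow\NT.
\end{array}
\end{equation}
All six follow from items (a)--(c) above. To retain the exact strength of that converse, we call a set of axioms \emph{disallowed} if its closure under the rules \eqref{rules} alone includes some $\I_i$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline\hline
Set & Axioms & Witness $\bL(\bQ)$\\\hline
$\M_0$ & all except $\Suc$ & $\emptyset$\\
$\M_1$ & $\Suc,\ \Eq,\ \Fea,\ \Cor,\ \Nov$ & $\{\emptyset\}$\\
$\M_2$ & $\Suc,\ \Fea,\ \NT$ & $\{x\}$\\
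$\M_3$ & $\Suc,\ \Nov,\ \WV,\ \ScV,\ \NT$ & $\{y\setminus x\mid y\in\FF\setminus K\}$\\
$\M_4$ & $\Suc,\ \Eq,\ \StV,\ \WV,\ \ScV,\ \NT$ & $\FF\setminus K$\\
\hline\hline
\end{tabular}
\caption{Five compatible sets, each with an explainer that satisfies it.}\label{tab:max}
\end{table}

\begin{theorem}\label{comp}
For a set $A$ of axioms, the following are equivalent:
\begin{itemize}
\item[(i)] $A$ is compatible;
\item[(ii)] $A$ is not disallowed;
\item[(iii)] $A$ is included in one of the sets $\M_0,\dots,\M_4$ of Table~\ref{tab:max}.
\end{itemize}
\end{theorem}

The implication (ii)$\Rightarrow$(i) is Theorem~2 of \cite{AC26}. As no $\M_j$ includes another, these are exactly the maximal compatible sets. In particular, five witnesses are necessary.

\medskip
\noindent\textbf{Remark:} As in the proof in \cite{AC26}, a witness for $A$ may satisfy axioms outside $A$. This cannot be avoided. The set $\{\Eq,\Fea\}$ is closed under \eqref{rules} and is not disallowed, yet it forces $\Cor$ by Proposition~\ref{links}(d).

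\section{Necessary Reasons}\label{nec}

A necessary reason is a part of the instance whose loss changes the decision. It has a global and a local version in \cite{AC26}.

\begin{definition}\label{def:nec}
For a query $\bQ=\langle\TT,\kappa,x\rangle$, the sets of \emph{global} and \emph{sceptical necessary reasons} are
\begin{align*}
\gNec(\bQ)&=\{E\mid E\neq\emptyset,\text{ and }\kappa(y)\neq\kappa(x)\text{ whenever }E\not\subseteq y\},\\
\sNec(\bQ)&=\{E\mid E\subseteq x,\text{ and }\kappa(y)\neq\kappa(x)\text{ whenever }y\in x\circleddash E\}.
\end{align*}
\end{definition}

\noindent\textbf{Ex.~\ref{ex} (Cont)} We have $\gNec(\bQ^*)=\emptyset$, since $K$ contains the disjoint instances $00$ and $11$. The proof of Theorem~\ref{imp} shows that $\sNec(\bQ^*)=\emptyset$ as well.

\begin{theorem}[{\cite[Theorems 3 and 5]{AC26}}]\label{th:nec}
For every explainer $\bL$:
\begin{itemize}
\item $\bL\sqsubseteq\gNec$ \textbf{iff} Coreness and Non-Triviality hold;
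\item $\bL\sqsubseteq\sNec$ \textbf{iff} Feasibility and Sceptical Validity hold.
\end{itemize}
\end{theorem}

\noindent\textbf{In short,} the five impossibilities $\I_1,\I_2,\I_4,\I_5,\I_6$ have the same cause: a query may have no sceptical necessary reason.

\section{Sufficient Reasons}\label{suf}

A sufficient reason lists values whose adoption changes the decision. It has one global and two local versions in \cite{AC26}.

\begin{definition}\label{def:suf}
For a query $\bQ=\langle\TT,\kappa,x\rangle$, the sets of \emph{global}, \emph{sceptical} and \emph{credulous sufficient reasons} are
\begin{align*}
\gSuf(\bQ)&=\{E\mid \kappa(y)\neq\kappa(x)\text{ whenever }E\subseteq y\},\\
\sSuf(\bQ)&=\{E\in\gSuf(\bQ)\mid E\cap x=\emptyset\},\\
\cSuf(\bQ)&=\{y\setminus x\mid \kappa(y)\neq\kappa(x)\}.
\end{align*}
\end{definition}

\noindent\textbf{Ex.~\ref{ex} (Cont)} We have $\gSuf(\bQ^*)=\{02\}$, $\sSuf(\bQ^*)=\emptyset$ and $\cSuf(\bQ^*)=\{\{(b,2)\}\}$.

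\begin{theorem}[{\cite[Theorems 6--8]{AC26}}]\label{th:suf}
For every explainer $\bL$:
\begin{itemize}
\item $\bL\sqsubseteq\gSuf$ \textbf{iff} Strong Validity holds;
\item $\bL\sqsubseteq\sSuf$ \textbf{iff} Novelty and Strong Validity hold;
\item $\bL\sqsubseteq\cSuf$ \textbf{iff} Novelty and Weak Validity hold.
\end{itemize}
\end{theorem}

The members of the last family that satisfy Success can also be described by preferences.

\begin{definition}
A \emph{faithful ranking} assigns to each query $\bQ$ a preorder $\succeq_\bQ$ on $\EE$ in which every $E$ with $E\cap x=\emptyset$ and $\kappa(x_{\downarrow E})\neq\kappa(x)$ is strictly above every partial assignment that fails at least one of these two conditions.
\end{definition}

\begin{theorem}[{\cite[Theorem 9]{AC26}}]\label{th:rank}
Success, Novelty and Weak Validity hold for $\bL$ \textbf{iff} some faithful ranking gives $\bL(\bQ)=\max(\EE,\succeq_\bQ)$ for all queries $\bQ$.
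\end{theorem}

\noindent\textbf{In short,} the remaining impossibilities $\I_3$ and $\I_7$ also have a common cause: a query may have no sceptical sufficient reason. Credulous and global sufficient reasons always exist, and they supply the witnesses for $\M_3$ and $\M_4$.

\section{Related Work}\label{related}

\subsection{The Original Proof}

The framework, the five types of reasons and the classification are due to Amgoud and Cooper \cite{AC26}, whose proof is the only earlier one that we know. We reuse several of its ingredients. Up to renaming values, $\bQ^*$ is their counterexample to $\I_2$. The rules \eqref{rules} are theirs. So are the case distinction in Theorem~\ref{comp}, in which the sets $\M_j$ are implicit, four of the five witnesses, and the outline of the proof of Theorem~\ref{th:rank}.

The simplification comes from the condition $\Out$ and from three implications that are not stated in \cite{AC26}:
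\[
\WV\Rightarrow\ScV,\qquad \Eq\wedge\Fea\Rightarrow\Cor,\qquad \Eq\wedge\Nov\wedge\NT\Rightarrow\StV.
\]
The two proofs compare as follows.

\begin{description}
\item[Impossibility:] The original proof has seven separate arguments. They use a class with empty core, a six-instance classifier examined at two different instances, a class with two disjoint instances, and the equality test on two Boolean features. Here one line of reductions leaves two checks on one query.
\item[Compatibility:] The original proof quotes two columns of a comparison table \cite[Theorem 4]{AC26}, whose verification uses two of the representation theorems. Here we check the strongest validity axiom for each of the two explainers concerned, and the chain supplies the weaker ones.
\item[Representation:] Five two-way arguments, supported by auxiliary statements on cores and credulous reasons, become a single argument. Only two of its five cases need any checking.
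\end{description}

The rest of \cite{AC26}, including the full comparison table, the study of particular explainers and the complexity results, is outside the scope of this paper.

\subsection{Other Studies of Explainers}

Success, Non-Triviality and Coreness go back to Amgoud and Ben-Naim \cite{AB22}. Amgoud, Cooper and Debbaoui \cite{ACD24} describe an axiom system for sample-based abductive explainers by its maximal compatible sets, as we do in Theorem~\ref{comp}(iii). They also consider the explainer returning $\{x\}$, which is our witness for $\M_2$. Representation by faithful preorders is familiar from belief revision \cite{KM91}. More recently, Ignatiev, Stuckey and Marques-Silva \cite{ISM26} have related closest-world and conjunctive counterfactuals to abductive and contrastive explanations. Their focus is on semantics and computation.

\section{Conclusion}

The classification of counterfactual explainers follows from a few implications between axioms, one counterexample and five explicit witnesses. Every conflict among the nine axioms comes from demanding a sceptical reason, necessary or sufficient, at a query that has none. A natural next question is whether the obstructions remain this few once requirements such as minimality or actionability are added.

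\appendix

\section{Proof of the Proposition}

\begin{proof}[Proof of Proposition~\ref{links}]
Fix a query $\bQ=\langle\TT,\kappa,x\rangle$ and $E\in\bL(\bQ)$.
\begin{itemize}
\item[(a)] $\StV\Rightarrow\WV$: the instance $x_{\downarrow E}$ contains $E$, so it is not in $K$.

$\WV\Rightarrow\Out$: if $E\subseteq x$, then $x_{\downarrow E}=x\in K$.

$\Out\Rightarrow\ScV$: every set $x\setminus y$ is contained in $x$.

$\ScV\Rightarrow\NT$: take $y=x$.
\item[(b)] A non-empty set disjoint from $x$ is not contained in $x$.
\item[(c)] For the first implication, take $y=x$. For the second, a non-empty subset of $y$ cannot equal $x\setminus y$.
\item[(d)] By $\Eq$, the set $E$ is also returned for $\langle\TT,\kappa,y\rangle$, for every $y\in K$. At these queries $\Fea$ gives $E\subseteq y$, and $\Out$ gives $E\not\subseteq y$. \qedhere
\end{itemize}
\end{proof}

\section{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{imp}]
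By the indicated items of Proposition~\ref{links},
\[
\I_6\overset{(d)}{\Longrightarrow}\I_1\overset{(c)}{\Longrightarrow}\I_2,\qquad
\I_4\overset{(b,a)}{\Longrightarrow}\I_2,\qquad
\I_5\overset{(a)}{\Longrightarrow}\I_2,\qquad
\I_7\overset{(b,d)}{\Longrightarrow}\I_3.
\]
It remains to refute $\I_2$ and $\I_3$. Consider $\bQ^*$, where $x=00$ and only $02$ lies outside $K$. Success provides some $E\in\bL(\bQ^*)$.
\begin{itemize}
\item[$\I_2$:] Suppose $E\subseteq x$. Obtain $y$ from $x$ by setting the features of $E$ to $1$. Then $x\setminus y=E$ and $y\neq 02$, so $\ScV$ fails.
\item[$\I_3$:] Suppose $E\cap x=\emptyset$. Then $E$ does not use the value $0$, so it is contained in $11$ or in $12$. Both are in $K$, so $\StV$ fails. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{comp}]
(i)$\Rightarrow$(ii). An explainer that satisfies $A$ satisfies its closure under \eqref{rules}, by Proposition~\ref{links}. By Theorem~\ref{imp}, this closure includes no $\I_i$.

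\smallskip
(ii)$\Rightarrow$(iii). Replace $A$ by its closure, which includes no $\I_i$. If $\Suc\notin A$, then $A\subseteq\M_0$. If $\NT\notin A$, the rules \eqref{rules} exclude the three validity axioms, so $A\subseteq\M_1$. Assume now that $\Suc,\NT\in A$. Then $\I_1$ excludes $\Cor$.
\begin{itemize}
\item If $\Fea\in A$, then $\I_2,\I_4,\I_5,\I_6$ exclude $\ScV,\Nov,\WV,\Eq$ respectively, and the absence of $\WV$ excludes $\StV$. So $A\subseteq\M_2$.
\item If $\Fea\notin A$ and $\Nov\in A$, then $\I_3,\I_7$ exclude $\StV,\Eq$. So $A\subseteq\M_3$.
\item If $\Fea,\Nov\notin A$, then $A\subseteq\M_4$.
\end{itemize}

(iii)$\Rightarrow$(i). We check the witnesses in Table~\ref{tab:max}. The first three rows are immediate from Table~\ref{tab:axioms}, since $x\neq\emptyset$. The last two witnesses satisfy $\Suc$ because $K\neq\FF$. The witness for $\M_3$ satisfies $\Nov$, and it satisfies $\WV$ because $x_{\downarrow(y\setminus x)}=y$. The witness for $\M_4$ satisfies $\Eq$ because it depends only on $\TT$ and $K$, and $\StV$ because no instance is contained in another. In both rows the other axioms follow from Proposition~\ref{links}(a).
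\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:nec} and~\ref{th:suf}]
For a set $A$ of pointwise axioms, let $\bL_A(\bQ)$ consist of all $E$ that meet, at $\bQ$, the conditions listed for $A$ in Table~\ref{tab:axioms}. By the form of these axioms, $\bL$ satisfies $A$ iff $\bL\sqsubseteq\bL_A$. It therefore suffices to identify $\bL_A$ in five cases.

The equalities $\sNec=\bL_{\{\Fea,\ScV\}}$, $\gSuf=\bL_{\{\StV\}}$ and $\sSuf=\bL_{\{\Nov,\StV\}}$ restate the definitions. The second condition defining $\gNec$ is the contrapositive of ``$y\in K$ implies $E\subseteq y$'', so $\gNec=\bL_{\{\NT,\Cor\}}$. Finally, $y\mapsto y\setminus x$ is a bijection from $\FF$ onto the partial assignments disjoint from $x$, with inverse $E\mapsto x_{\downarrow E}$. Restricting it to the instances outside $K$ gives $\cSuf=\bL_{\{\Nov,\WV\}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
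We have just seen that $\cSuf=\bL_{\{\Nov,\WV\}}$. Hence the three axioms say that $\emptyset\neq\bL(\bQ)\subseteq\cSuf(\bQ)$ for all $\bQ$, and faithfulness says that the members of $\cSuf(\bQ)$ are strictly above all non-members.

Suppose the axioms hold. Give rank $2$ to the members of $\bL(\bQ)$, rank $1$ to the other members of $\cSuf(\bQ)$, and rank $0$ to all remaining partial assignments. Comparing ranks defines a faithful ranking whose set of maximal elements is $\bL(\bQ)$.

Conversely, take any faithful ranking. The set $\max(\EE,\succeq_\bQ)$ is non-empty because $\EE$ is finite and non-empty. Since $K\neq\FF$, the set $\cSuf(\bQ)$ has a member, which is strictly above every non-member. So every maximal element belongs to $\cSuf(\bQ)$.
\end{proof}

\end{document}
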